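\documentclass{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pfail}{\mathbb{P}_{\mathrm{fail}}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vZ}{\boldsymbol{Z}}
\newcommand{\vR}{\boldsymbol{R}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\Lv}{\Lambda_v}
\newcommand{\Le}{\Lambda_e}
\newcommand{\tme}{\bar{t}_e}
\newcommand{\mZ}{\langle\vZ\rangle}
\DeclareMathOperator{\GL}{GL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
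\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{Simultaneous Rational Function Codes:\\ A Short Proof of the Failure Bound\\ with Multiplicities and Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abbondati, Guerrini and Lebreton bounded the failure probability of a decoder for vectors of rational functions over a finite field, beyond half the minimum distance. Their setting allows multiplicities, poles, and a mixture of fixed errors and uniformly random evaluation errors. We give a short proof of their bounds, for the same numbers of errors. In the presence of poles, the decoder solves their reduced key equations.

One argument covers all six of their error models. A failure produces a nonzero multiple of the error that has low degree. The probability that a given vector is a multiple of the error is a nondecreasing function of its valuations, and this reduces the estimate to counting the multiples of a single polynomial. The resulting bound is also slightly sharper, since it contains no product over the error positions.
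\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear system with polynomial coefficients can be solved in parallel. Each machine solves it modulo a power $(x-\alpha_j)^{\lambda_j}$, and the solution $\vf/g=(f_1/g,\ldots,f_\ell/g)$ is rebuilt from the answers. When some answers are wrong, this last step is a decoding problem. The codes involved are the simultaneous rational function codes. Interleaved Reed--Solomon codes are the case $g=1$ and $\lambda_j=1$.

\paragraph{Context of this paper}
Suppose that $\deg f_i<d_f$ and $\deg g<d_g$, and let $K=\sum_j\lambda_j-d_f-d_g+1$. Errors of total degree at most $K/2$ can always be corrected. One can go further if part of the error is random and a small probability of failure is accepted.

Abbondati, Guerrini and Lebreton~\cite{AGL} treat this question over $\F_q$, with arbitrary multiplicities $\lambda_j$ and with poles, that is, points $\alpha_j$ where $g$ vanishes. They allow fixed errors of degree at most $t_v$ and random errors of degree at most $t_e$, where
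\begin{equation}\label{eq:tbar}
t_e\le\tme:=\frac{\ell}{\ell+1}\,(K-2t_v).
\end{equation}
They show that the failure probability decays exponentially in $\tme-t_e$. The result comes in six versions: without poles or fixed errors (Theorems~2.8 and~2.9 there), with fixed errors (Theorems~3.2 and~3.3), and with poles (Theorems~4.18 and~4.19).

\paragraph{Previous results}
Bleichenbacher, Kiayias and Yung~\cite{BKY} decoded interleaved Reed--Solomon codes under random errors. Schmidt, Sidorenko and Bossert~\cite{SSB} obtained an exponentially small failure probability by a union bound. Their bound carries a correction factor slightly larger than~$1$. Yu and Loeliger~\cite[Theorem~5]{YL} removed this factor for interleaved Reed--Solomon codes with $\ell>1$ and uniform nonzero error columns. Their statement does not cover denominators, multiplicities or fixed errors.

The method of~\cite{SSB} was carried over to fractions in~\cite{AGL24}, and then to multiplicities and poles in~\cite{AGLnum} for rational numbers and in~\cite{AGL} for rational functions. The encoding of poles, and the idea of keeping the errors on pole orders fixed, come from~\cite{GLLZ}. For interleaved Reed--Solomon codes, Brakensiek, Chen, Dhar and Zhang~\cite{BCDZ} allow more fixed errors than~\eqref{eq:tbar} does, with the weaker failure bound $(t_v+t_e)/q$. We do not enlarge the range~\eqref{eq:tbar}.

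\paragraph{Contributions of this paper}
The proof in~\cite{AGL} takes a union bound over the possible multipliers of the error. It counts vectors with a prescribed gcd, estimates a probability for each gcd, and evaluates a sum over the divisors of the error locator. A second sum over divisors handles the second error model. The argument is then adapted to fixed errors, and again to poles.

We take the union bound over the low-degree vectors that a failure can produce, and we never compute its terms. Their total over \emph{all} vectors is the expected size of a cyclic module, which is at most $q^{t_e}$. By symmetry, the terms are nondecreasing in the valuations. This is enough to show that the low-degree vectors carry only a small part of the total. In summary:
\begin{itemize}
\item Theorem~\ref{thm:main} gives $\Pfail\le q^{-(\ell+1)(\tme-t_e)}/(q-1)$ under~\eqref{eq:tbar}, in all six error models at once and with no correction factor. The decoder solves the reduced key equations of~\cite{AGL}. The proof needs no gcd counts, no divisor sums and no separate treatment of the models.
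\item At a pole, the error models can produce a word that is not reduced, whereas~\cite{AGL} assumes that received words are reduced. Theorem~\ref{thm:main} covers such words. Proposition~\ref{prop:reduced} shows that the bounds stated in~\cite{AGL} also hold if only reduced words are sampled.
\end{itemize}
Several ingredients are borrowed. The cross product $\varphi\vf-g\vpsi$ is the classical Berlekamp--Welch device~\cite{WB}, and its product with the locator of the fixed errors appears in~\cite[Lemma~4.22]{AGL}. The first moment method with a saving of $q-1$ is from~\cite{SSB}. Writing a monotone function as a sum of step functions is standard. To our knowledge, the use of monotonicity in Lemmas~\ref{lm:monotone} and~\ref{lm:count} is new in this setting. No outside result is needed beyond the Chinese remainder theorem.

\subsection{Notations and preliminary definitions}

Fix $\ell\ge1$, distinct points $\alpha_1,\ldots,\alpha_n\in\F_q$ and positive integers $\lambda_1,\ldots,\lambda_n$. Put
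\[
p_j:=x-\alpha_j,\qquad A_j:=\F_q[x]/p_j^{\lambda_j},\qquad M:=\prod_{j=1}^n p_j^{\lambda_j},\qquad L:=\sum_{j=1}^n\lambda_j .
\]
Bold letters denote vectors of length $\ell$. We write $\partial$ for the degree, taking the maximum over the entries of a vector. The \emph{valuation} $\nu_j$ of a polynomial, of a residue in $A_j$, or of a vector of these, is the largest $a\le\lambda_j$ such that $p_j^a$ divides it.

We also fix positive integers $d_f,d_g$ with $K:=L-d_f-d_g+1\ge0$. Throughout, $\vf/g$ satisfies
\[
g\neq0,\qquad\partial(\vf)<d_f,\qquad\partial(g)<d_g,\qquad\gcd(f_1,\ldots,f_\ell,g)=1 .
\]

Section~\ref{sec:main} describes the decoder and the error models, and proves the main theorem. Section~\ref{sec:nonreduced} discusses words that are not reduced. It plays no part in the proof of the main theorem.

\section{Simultaneous Rational Function Codes with Multiplicities and Poles}\label{sec:main}

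We use the encoding of~\cite{GLLZ}.

\begin{defi}
Let $u_j:=\nu_j(g)$ and $g_j:=g/p_j^{u_j}$. The \emph{code word} of $\vf/g$ is $(u_j,\vs_j)_{1\le j\le n}$, where
\[
\vs_j:=\vf/g_j \bmod p_j^{\lambda_j-u_j}\quad\text{if }u_j<\lambda_j,
\]
and $\vs_j:=(1,\ldots,1)$ otherwise. We regard $\vs_j$ as an element of $A_j^\ell$ by choosing any lift.

A \emph{received word} is a sequence $\vR=(v_j,\vr_j)_{1\le j\le n}$ with $0\le v_j\le\lambda_j$ and $\vr_j\in A_j^\ell$. It is \emph{reduced} if $\vr_j(\alpha_j)\ne\vzero$ whenever $v_j>0$. Its \emph{error vectors} are
\[
\ve_j:=p_j^{v_j}\vf-g\,\vr_j\in A_j^\ell .
\]
\end{defi}

\subsection{Decoding algorithm}

Given an integer $t\ge0$, let $S_{\vR}$ be the space of pairs $(\varphi,\vpsi)\in\F_q[x]\times\F_q[x]^\ell$ that satisfy $\partial(\varphi)<d_g+t$, $\partial(\vpsi)<d_f+t$ and the \emph{key equations}
\begin{equation}\label{eq:key}
p_j^{v_j}\mid\varphi,\qquad p_j^{v_j}\vpsi\equiv\varphi\,\vr_j \pmod{p_j^{\lambda_j}}\qquad(1\le j\le n).
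\end{equation}
After dividing out the powers $p_j^{v_j}$, these are the reduced key equations of~\cite[\S4.1]{AGL}. If $\vR$ is reduced, as is assumed there, the divisibility follows from the congruence. If all $v_j$ are zero, they are the usual key equations without poles. So the following algorithm contains both decoders of~\cite{AGL}.

\medskip
\begin{algorithm}[H]
\caption{The decoder of~\cite{AGL}.}\label{algo}
\KwIn{a received word $\vR$ and a distance parameter $t$}
Choose a nonzero $(\varphi,\vpsi)\in S_{\vR}$ minimizing $\max\{\partial(\varphi),\partial(\vpsi)\}$\;
Set $\eta:=\gcd(\varphi,\psi_1,\ldots,\psi_\ell)$ and $(\varphi',\vpsi'):=(\varphi,\vpsi)/\eta$\;
\lIf{$\partial(\eta)\le t$, $\partial(\varphi')<d_g$ and $\partial(\vpsi')<d_f$}{\Return $\vpsi'/\varphi'$}
\lElse{\Return ``decoding failure''}
\end{algorithm}
\medskip

We say that the algorithm \emph{fails} whenever it does not return $\vf/g$. Our bounds hold however ties are broken in the first step.

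\subsection{Error Models}

Fix $\vf/g$, two disjoint sets $\xi_v,\xi_e\subseteq\{1,\ldots,n\}$, and integers $0\le\mu_j<\lambda_j$ for $j\in\xi_v\cup\xi_e$. The entries of $\vR$ are independent, and are of three kinds.
\begin{enumerate}
\item \emph{Correct entries.} For $j\notin\xi_v\cup\xi_e$, we have $(v_j,\vr_j)=(u_j,\vs_j)$.
\item \emph{Fixed errors.} For $j\in\xi_v$, the pair $(v_j,\vr_j)$ is fixed. Either $v_j\ne u_j$ and $\mu_j=\min\{u_j,v_j\}$ (a valuation error), or $v_j=u_j$ and $\mu_j=\nu_j(\ve_j)$ (an evaluation error).
\item \emph{Random errors.} For $j\in\xi_e$, we have $v_j=u_j\le\mu_j$, and $\vr_j$ is uniform subject to
\[
\nu_j(\vr_j-\vs_j)=\mu_j-u_j\ \ \text{(Model 1)},\qquad
\nu_j(\vr_j-\vs_j)\ge\mu_j-u_j\ \ \text{(Model 2)}.
\]
\end{enumerate}
The locators of the fixed and of the random errors are
\[
\Lv:=\prod_{j\in\xi_v}p_j^{\lambda_j-\mu_j},\qquad \Le:=\prod_{j\in\xi_e}p_j^{\lambda_j-\mu_j}.
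\]
The models $\mathcal B^1,\mathcal B^2$ of~\cite{AGL} are the case in which all fixed errors are valuation errors. The models $\mathcal H^1,\mathcal H^2$ are the case in which all $u_j$ and $v_j$ vanish. The models $\mathcal E^1,\mathcal E^2$ have in addition $\xi_v=\varnothing$.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
Let $t_v,t_e\ge0$ be integers with $t_e\le\tme=\frac{\ell}{\ell+1}(K-2t_v)$. Run Algorithm~\ref{algo} with
\begin{enumerate}
\item the distance parameter $t=t_v+t_e$,
\item a word $\vR$ drawn from Model~1 or Model~2, where $\partial(\Lv)\le t_v$ and $\partial(\Le)\le t_e$.
\end{enumerate}
Then it fails with probability
\[
\Pfail\le\frac{q^{-(\ell+1)(\tme-t_e)}}{q-1}.
\]
\end{theorem}

\begin{remark}
The bounds of~\cite[Theorems~2.8, 2.9, 3.2, 3.3]{AGL} are this one multiplied by
\[
\prod_{j\in\xi_e}\frac{1-q^{-\ell-(\lambda_j-\mu_j)}}{1-q^{-\ell}}\ \ \text{(Model 1)},\qquad
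\prod_{j\in\xi_e}\frac{1-q^{-\ell-(\lambda_j-\mu_j)}}{1-q^{-\ell-1}}\ \ \text{(Model 2)},
\]
with $t_v=0$ in the first two theorems. Theorems~4.18 and~4.19 there are stated with the same products and without the division by $q-1$. Both products are at least $1$, so Theorem~\ref{thm:main} implies all six bounds.
\end{remark}

\subsection{Analysis of the decoding failure probability}

Put $D:=K-t_e-2t_v$. Then
\begin{equation}\label{eq:D}
\ell D-t_e=(\ell+1)(\tme-t_e)\ge0,
\end{equation}
so $D\ge0$. Let $V$ be the set of vectors in $\F_q[x]^\ell$ of degree less than $L$. We identify $V$ with $(\F_q[x]/M)^\ell=\prod_jA_j^\ell$ by the Chinese remainder theorem. Call $\vh\in V$ \emph{short} if $\vh\ne\vzero$ and $\partial(\vh)<L-D$.

We remove the fixed errors by multiplying by their locator. Set
\[
\vz_j:=\Lv\ve_j\in A_j^\ell,\qquad \vZ:=(\vz_1,\ldots,\vz_n)\in V,
\]
and let $\mZ=\prod_jA_j\vz_j\subseteq V$ be the set of multiples of $\vZ$ modulo $M$. The proof uses only the following facts about the error models.

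\begin{lemma}\label{lm:model}
For every $j$, we have $p_j^{v_j}\mid\Lv g$ and $\Le\vz_j=\vzero$. The $\vz_j$ are independent, and $U\vz_j$ has the same distribution as $\vz_j$ for every $U\in\GL_\ell(A_j)$.
\end{lemma}

\begin{proof}
The divisibility is clear if $v_j\le u_j$. Otherwise $j\in\xi_v$ and $\mu_j=u_j$, so even $p_j^{\lambda_j}$ divides $\Lv g$.

At a correct entry $\ve_j=\vzero$, and at a fixed error $p_j^{\mu_j}\mid\ve_j$. In both cases $\vz_j=\vzero$. At a random error,
\[
\vz_j=\Lv g_j\,p_j^{u_j}(\vs_j-\vr_j),
\]
and $\Lv g_j$ is a unit of $A_j$. Hence $\vz_j$ is uniform among the vectors of valuation exactly $\mu_j$ (Model~1) or at least $\mu_j$ (Model~2). Both sets are annihilated by $\Le$ and stable under $\GL_\ell(A_j)$. Independence is inherited from the entries of $\vR$.
\end{proof}

\begin{lemma}\label{lm:short}
If Algorithm~\ref{algo} fails, then $\mZ$ contains a short vector.
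\end{lemma}

\begin{proof}
By Lemma~\ref{lm:model}, the nonzero pair $\Le\Lv\,(g,\vf)$ belongs to $S_{\vR}$. Let $(\varphi,\vpsi)$ be the pair chosen by the algorithm, and put
\[
\vh:=\Lv(\varphi\vf-g\vpsi).
\]
Then $\partial(\vh)\le t_v+t+d_f+d_g-2=L-D-1$. For every $j$, lifting $\vr_j$ to $\F_q[x]^\ell$, we have
\[
\vh=\frac{\varphi}{p_j^{v_j}}\,\Lv\bigl(p_j^{v_j}\vf-g\,\vr_j\bigr)
-\frac{\Lv g}{p_j^{v_j}}\bigl(p_j^{v_j}\vpsi-\varphi\,\vr_j\bigr).
\]
Both fractions are polynomials, by~\eqref{eq:key} and Lemma~\ref{lm:model}. Modulo $p_j^{\lambda_j}$, the first term is a multiple of $\vz_j$ and the second vanishes. Thus $\vh\in\mZ$, and $\vh$ is short unless it is zero.

If $\vh=\vzero$, then $\gcd(f_1,\ldots,f_\ell,g)=1$ gives $(\varphi,\vpsi)=\rho\,(g,\vf)$ for a nonzero polynomial $\rho$. By minimality, $\partial(\rho)\le\partial(\Le\Lv)\le t$. Since $\eta$ equals $\rho$ up to a constant, the algorithm returns $\vf/g$.
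\end{proof}

\begin{lemma}\label{lm:monotone}
For $\vy\in A_j^\ell$, the probability $\Prob(\vy\in A_j\vz_j)$ is a nondecreasing function of $\nu_j(\vy)$ alone.
\end{lemma}

\begin{proof}
A vector of valuation $a$ is $p_j^a$ times a vector with a unit entry, and the latter is the first column of an invertible matrix. So if $\nu_j(\vy)\le\nu_j(\vy')$, then $\vy'=p_j^cU\vy$ for some $c\ge0$ and $U\in\GL_\ell(A_j)$. Now $\vy\in A_j\vz_j$ implies $\vy'\in A_jU\vz_j$, and $U\vz_j$ is distributed as $\vz_j$. Hence $\Prob(\vy\in A_j\vz_j)\le\Prob(\vy'\in A_j\vz_j)$. When the two valuations are equal, this holds in both directions.
\end{proof}

\begin{lemma}\label{lm:count}
Let $w(\vh)=\prod_{j}w_j(\nu_j(\vh))$, where each $w_j\colon\{0,\ldots,\lambda_j\}\to[0,\infty)$ is nondecreasing. Then
\[
\sum_{\vh\ \mathrm{short}}w(\vh)\le q^{-\ell D}\sum_{\vh\in V}w(\vh).
\]
\end{lemma}

\begin{proof}
Both sides are linear in each $w_j$, and $w_j$ is a nonnegative combination of the indicator functions of the sets $\{a,\ldots,\lambda_j\}$. We may therefore assume that each $w_j$ is such an indicator. Then $w$ is the indicator of the condition $N\mid\vh$, for some divisor $N$ of $M$. Put $b=L-\partial(N)$. The right side equals $q^{\ell(b-D)}$. The left side equals $q^{\ell(b-D)}-1$ if $b>D$, and $0$ otherwise.
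\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w(\vh):=\Prob(\vh\in\mZ)$. By independence and Lemma~\ref{lm:monotone}, $w$ has the form required in Lemma~\ref{lm:count}. When the algorithm fails, $\mZ$ contains a short vector by Lemma~\ref{lm:short}, and hence its $q-1$ nonzero scalar multiples. Also $\#\mZ\le q^{t_e}$, because $\Le\vZ=\vzero$. Therefore
\[
(q-1)\,\Pfail\le\sum_{\vh\ \mathrm{short}}w(\vh)\le q^{-\ell D}\sum_{\vh\in V}w(\vh)
=q^{-\ell D}\,\mathbb E\bigl[\#\mZ\bigr]\le q^{t_e-\ell D}.
\]
By~\eqref{eq:D}, this is the stated bound.
\end{proof}

\begin{remark}\label{rmk:unique}
Every element of $\mZ$ is divisible by $M/\Le$, which has degree at least $L-t_e$. If $t_e\le D$, that is, if $2t\le K$, then no such element is short and the algorithm never fails.
\end{remark}

\section{The case of non-reduced words}\label{sec:nonreduced}

If $j\in\xi_e$ and $\mu_j=u_j>0$, the error models can produce $\vr_j(\alpha_j)=\vzero$. The divisibility in~\eqref{eq:key} is then no longer automatic. The proof in~\cite{AGL} uses both this divisibility (Lemma~4.22 there) and the uniformity of the errors (Lemma~4.17 there), and Theorem~\ref{thm:main} keeps both. The following example shows that some convention on these words is needed.

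\begin{exam}
Let $K\ge4$, $\ell=1$, $M=x^{K+1}(x-1)^K$ and $\vf/g=1/x^K$, with $d_f=1$ and $d_g=K+1$. Take $t_v=0$, $t_e=1$, and one error from Model~1 at $\alpha_1=0$, with $\mu_1=K$. The bound of~\cite[Theorem~4.18]{AGL} is $(1+1/q)\,q^{2-K}$. The event $\vr_1(0)=0$ has the larger probability $1/(q-1)$, so the decoder has to handle it.

Suppose that we first make the entry reduced by cancelling a power of $x$. Then $v_1<K$, and any solution $\rho\,(g,\vf)$ has $x^2\mid\rho$, so it is not accepted with $t=1$. Suppose instead that we represent the entry by $(K,0)$ and drop the divisibility. Then $(x^{K+1}\bmod(x-1)^K,\ x)$ is a solution of degree less than $K$, and again $1/x^K$ is not returned.
\end{exam}

The other natural convention is to sample reduced words only, on which the divisibility can be omitted from~\eqref{eq:key}. This changes the distribution of the errors. The bounds stated in~\cite[Theorems~4.18 and~4.19]{AGL} remain true, again without the products.

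\begin{prop}\label{prop:reduced}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\vR$ is reduced with positive probability. Conditionally on this event, Algorithm~\ref{algo} fails with probability at most $q^{-(\ell+1)(\tme-t_e)}$.
\end{prop}

\begin{proof}
By Remark~\ref{rmk:unique} we may assume $D<t_e$. Since $t_e\le\ell D$, this gives $\ell\ge2$. We have $\vs_j(\alpha_j)\ne\vzero$ at a pole, so a random entry can be non-reduced only if $\mu_j=u_j>0$, and then with probability at most $1/(q^\ell-1)$. If $q\ge3$, it follows from $n\le q$ that $\vR$ is reduced with probability at least $1-q/(q^2-1)\ge1/(q-1)$. Theorem~\ref{thm:main} then gives the claim.

Now let $q=2$, so that $n\le2$. Condition also on the numbers $m_j:=\lambda_j-\nu_j(\vz_j)$, whose sum is at most $t_e$. The $\vz_j$ remain independent. If $m_j>0$, then $\vz_j/p_j^{\lambda_j-m_j}$ is uniform modulo $p_j^{m_j}$, subject to its value at $\alpha_j$ lying in a set $T_j$. This set consists of all nonzero vectors of $\F_2^\ell$ except at most one, so $\#T_j\ge2^{\ell-1}$.

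The elements of $\mZ$ are the $\omega\vZ$ with $\omega=(\omega_j)\in\prod_j\F_2[x]/p_j^{m_j}$. Fix $\omega$. Let $p_j^{b_j}$ generate the annihilator of $\omega_j$, and put $b=\sum_jb_j$. Then $\omega\vZ=\vy\prod_jp_j^{\lambda_j-b_j}$. Over $\F_2$ every unit takes the value $1$ at $\alpha_j$, so $\vy$ is uniform among the vectors of degree less than $b$ with $\vy(\alpha_j)\in T_j$ whenever $b_j>0$. The vector $\omega\vZ$ is short exactly when $\vy\ne\vzero$ and $\partial(\vy)<b-D$. By interpolation, this has probability
\begin{enumerate}
\item zero, if $b\le D$;
\item $\#(T_1\cap T_2)\big/\bigl(2^{\ell(D-1)}\,\#T_1\,\#T_2\bigr)\le2\cdot2^{-\ell D}$, if $n=2$, $b_1,b_2>0$ and $b=D+1$;
\item $2^{-\ell D}$ in all other cases.
\end{enumerate}
Deleting the lowest nonzero $p_1$-adic digit of $\omega_1$ sends each $\omega$ of the second kind to one of the first kind. This map is injective, because $\omega_2$ determines $b_1=D+1-b_2$ and hence the position of the digit. So the probabilities average at most $2^{-\ell D}$ over the at most $2^{t_e}$ choices of $\omega$. Lemma~\ref{lm:short} and~\eqref{eq:D} complete the proof.
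\end{proof}

\end{document}
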